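# How Fast Can Restless Arms with Unobserved States Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits in which each arm is a Markov chain with $S$ unobserved states and emits one of $K$ reward values. Thompson sampling replaces the unknown transition and reward functions by a posterior sample. We ask how far this sample is from the truth, up to relabeling of the states and on average over a Dirichlet prior, and we determine the exponent for all $S,K\ge2$. After $n$ pulls the error is $\Theta(n^{-1/6})$ if $S=K=2$, $\tilde\Theta(n^{-1/4})$ if exactly one of $S,K$ equals two, and $\tilde\Theta(n^{-1/2})$ otherwise. Thus Bernoulli rewards never give the rate available with observed states, while three reward values give it, up to logarithms, for every $S\ge3$. The same rates govern the belief state and the frequencies of visits to the states. No adaptive policy or other estimator improves the exponents.

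## 1 Introduction

In a restless multi-armed bandit, an agent repeatedly pulls one of $N$ arms, and each arm evolves as a Markov chain whether or not it is pulled. Jiang et al. (2023) consider the case where the parameters are unknown and the states are never observed. Their algorithm, TSEETC, maintains a mixture of Dirichlet distributions, samples a model from it, and plans for that model. The main step of their analysis asserts that the sampled transition matrices approach the true ones, on average over the prior, as fast as they would with observed states. (Statement numbers below refer to the anonymous review version of that paper.)

This suggests a basic question: **how fast does the posterior of a hidden arm concentrate, on average over the prior?** At a fixed regular model the error has order $n^{-1/2}$. However, the constant blows up near models that cannot be identified from their rewards, and a Dirichlet prior puts mass near such models. The answer depends on how the blow-up compares with that mass. We make the following contributions.

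**Classification.** The average error decays as $n^{-\alpha}$, up to logarithms, where $\alpha$ is as follows.

| | $K=2$ | $K\ge3$ |
|---|---|---|
| $S=2$ | $1/6$ | $1/4$ |
| $S\ge3$ | $1/4$ | $1/2$ |

A third hidden state improves the exponent, and further states do not worsen it, even when they far outnumber the reward values.

**Stability analysis.** The usual spectral argument divides twice by the smallest singular value of the transition matrix. We show that one of these factors can be removed when $\min(S,K)\ge3$, because the diagonal matrices of reward probabilities commute. We then prove the moment bounds needed to average over the prior, with no rank or separation assumption.

**Lower bounds.** We prove matching lower bounds for all adaptive policies. They show that the estimation bound in Lemma 2 of Jiang et al. fails for every algorithm when $S=2$ or $K=2$. This includes the two-state setting of their experiments.

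## 2 Related Work

Earlier work concerns learning while acting, and estimating hidden Markov models (HMMs).

**Learning with unobserved states.** Ross et al. (2011) represent the posterior of a partially observed model as a Dirichlet mixture. Zhou et al. (2021) use spectral estimates under rank conditions. For continuous parameter sets, Jafarnia-Jahromi et al. (2022) assume square-root concentration of parameters and beliefs, with a known observation kernel.

**Estimating hidden parameters.** Generic identifiability goes back to Petrie (1969), and de Gunst & Shcherbakova (2008) describe the posterior at a fixed regular model. Spectral methods give bounds in terms of singular values (Mossel & Roch, 2006; Hsu et al., 2012). Zhang et al. (2026) obtain such bounds for likelihood methods, including models with more states than observation values. Pham et al. (2026) give rates that depend on the separation of the emissions. Bhaskara et al. (2019) prove polynomial guarantees for randomly perturbed HMMs.

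The closest work is Abraham et al. (2023), who find the minimax rates for two-state HMMs near independence. For balanced states their transition error has order $n^{-1/2}\lambda^{-2}g^{-3}$, where $\lambda$ is the second eigenvalue and $g$ is the distance between the emissions. Our two exponents for $S=2$ are what one obtains by truncating and integrating this expression, so the geometry of that case is theirs. Our main contribution is the case $S\ge3$, where to our knowledge the prior-averaged exponent was unknown.

Steps 1 and 3 of our stability proof follow the spectral method. The use of commutation relations to constrain tensor decompositions goes back to Strassen (1983). Beltrán et al. (2023) study average condition numbers of such decompositions.

## 3 Problem Setting

The arms are independent and have independent priors, so we focus on one arm. It has $S\ge2$ states and $K\ge2$ reward values, indexed by $o\in[K]$. Its parameter is $\theta=(P,R)$, where $P$ is the $S\times S$ transition matrix and $R$ is the $S\times K$ matrix of reward probabilities $R(o\mid s)$. The initial state has a known distribution $h$. The state moves at every step, and a pull reveals only the reward.

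**Assumption 1.** *The parameter lies in the set $\Theta$ of pairs of stochastic matrices with $P\ge\epsilon_1$ and $R\ge\epsilon_2$ entrywise, where $0<\epsilon_1<1/S$ and $0<\epsilon_2<1/K$.*

**Assumption 2.** *The true parameter $\theta^*$ has a prior density that is bounded on $\Theta$, and is continuous and positive in its interior.*

Densities, volumes and interiors refer to the affine hull of $\Theta$. Assumption 2 covers independent Dirichlet rows with parameters at least one, shifted and scaled to fit $\Theta$.

Let $r_o$ be column $o$ of $R$, let $D_o=\operatorname{diag}(r_o)$, and let $\mathbf 1$ be the all-ones column. Distributions are row vectors. The stationary distribution $\mu$ gives the long-run frequencies of visits to the states. The belief starts at $b_1=h$ and satisfies

$$b_{j+1}\propto b_jD_oP\ \text{ after reward }o,\qquad b_{j+1}=b_jP\ \text{ if the arm is not pulled}.\tag{1}$$

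After $t\ge1$ steps we consider four **targets**: $\theta$, $P$, $\mu$ and $b_{t+1}$. For each, $d$ denotes the entrywise $\ell_1$ distance minimized over relabelings of the states.

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $S,K,\epsilon_1,\epsilon_2$ and the prior. Unmarked norms are Euclidean or operator norms, and $\sigma_i$ is the $i$-th largest singular value.

## 4 Posterior Sampling with Block Exploration

Section 4.1 describes the sampling rule. Section 4.2 reduces its analysis to a condition number.

### 4.1 The Sampling Rule

**Algorithm 1** Posterior Sampling with Block Exploration

1. Fix $n$ disjoint blocks of $2S-1$ consecutive steps in $\{1,\dots,t\}$.
2. Pull the arm throughout these blocks, and act arbitrarily at other times.
3. Draw $\tilde\theta$ from the exact posterior given the block rewards, or given the whole history.

For a shifted Dirichlet prior, the posterior is a finite mixture of shifted Dirichlet distributions, because the likelihood is a polynomial with nonnegative coefficients in the shifted coordinates.

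### 4.2 The Condition Number of an Arm

Let $\Phi(\theta)$ be the stationary law of $2S-1$ consecutive rewards. With $0/0=0$, define

$$\kappa(\theta)=\sup_{\theta'\in\Theta}\frac{d(\theta,\theta')}{\|\Phi(\theta)-\Phi(\theta')\|}\in[0,\infty].$$

The competitor $\theta'$ may be degenerate or far from $\theta$.

**Lemma 1.** *Algorithm 1 satisfies $\mathbb E\,d(\theta^*,\tilde\theta)\le C\,\mathbb E\min\{1,\kappa(\theta^*)n^{-1/2}\}$.*

## 5 Performance Analysis

Section 5.1 states the result and Section 5.2 outlines the argument. Complete proofs are in Appendices B–D.

### 5.1 Error Bounds and Discussions

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, let $n\ge3$, and set*

$$\alpha=\begin{cases}1/6,&S=K=2,\\ 1/4,&\min(S,K)=2<\max(S,K),\\ 1/2,&\min(S,K)\ge3.\end{cases}$$

*The following hold for each of the four targets, with the error $d$ averaged over the prior and the data.*

*(a) The target computed from the sample of Algorithm 1 has expected error at most $Cn^{-\alpha}(\log n)^{S+5}$. If $S=2$, the logarithmic factor can be omitted.*

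*(b) Under any policy that pulls the arm at most $n$ times in $t$ steps, every estimator has expected error at least $cn^{-\alpha}$.*

**Corollary 1.** *Fix $N$ and a horizon $T$.*

*(a) For every algorithm, the expected error in $P$, summed over any fixed set of $\Omega(T)$ steps, is $\Omega(T^{1-\alpha})$.*

*(b) Consider the schedule of TSEETC, with $\Theta(\sqrt T)$ episodes of length $\Theta(\sqrt T)$. Suppose each episode begins with a fixed number, at least $2S-1$, of consecutive pulls of each arm, and then samples from the exact posterior given all exploration rewards. The expected error in $P$, summed over the exploitation steps, is $\tilde\Theta(T^{1-\alpha/2})$.*

*Proof.* For (a), apply Theorem 1(b) with $n=T$. For (b), the error in episode $k$ is $\tilde\Theta(k^{-\alpha})$. Multiply by $\sqrt T$ and sum over $k$. □

**Remark 1.** Lemma 2 of Jiang et al. bounds the cumulative error in the joint transition matrix by $\tilde O(\sqrt T)$. By marginalization this would bound the error for each arm. Corollary 1(a) rules this out when $\min(S,K)=2$, even after relabeling. This is not a lower bound on regret, since models that are hard to distinguish may admit the same good policy.

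**Remark 2.** The theorem concerns fixed $S$ and $K$. We do not optimize the constants or determine the exact power of the logarithm for $S\ge3$. Part (a) uses only the upper bound on the prior density.

### 5.2 Proof Sketch

The probability of a reward sequence is $\mu D_{o_1}PD_{o_2}P\cdots PD_{o_k}\mathbf 1$. Since $\mu=\mu P$ and $\mathbf 1=P\mathbf 1$, every $D_o$ sits between two copies of $P$. If $P$ has a small eigenvalue, one entry of $D_o$ in the eigenbasis of $P$ is therefore visible only through the square of that eigenvalue.

When $\min(S,K)=2$, all the $D_o$ are affine functions of one matrix, and this entry can be changed freely. Otherwise the relations $D_oD_{o'}=D_{o'}D_o$ generically determine it from the other entries.

**Bounding the condition number.** Put $m=S-1$. The time reversal of $\theta$ is $\theta^\dagger=(P^\dagger,R)$, where $P^\dagger=\operatorname{diag}(\mu)^{-1}P^\top\operatorname{diag}(\mu)$. It maps $\Theta$ into the larger set $\Theta^+$ obtained by replacing $\epsilon_1$ with $\epsilon_1^2$. Define

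$$F(\theta)=[R,PR,\dots,P^{m-1}R],\qquad a=\sigma_S(F(\theta)),\qquad a^\dagger=\sigma_S(F(\theta^\dagger)),$$

$$\lambda=\sigma_S(P),\qquad g=\min_{s\ne s'}\|R(\cdot\mid s)-R(\cdot\mid s')\|.$$

For a unit column vector $v$ and $S,K\ge3$, also define

$$\lambda_v=\|(I-vv^\top)P^{-1}\|^{-1},\qquad \omega_v=\sigma_3(\operatorname{diag}(v)R).$$

**Lemma 2** (stability). *Let $\theta,\theta'\in\Theta^+$ and $\delta=\|\Phi(\theta)-\Phi(\theta')\|$. Whenever the denominators, evaluated at $\theta$, are positive,*

$$d(\theta,\theta')\le\frac{C\delta}{aa^\dagger\lambda^2g},\tag{2}$$

*and, if $S,K\ge3$, for every unit $v$,*

$$d(\theta,\theta')\le\frac{C\delta}{aa^\dagger\lambda\lambda_v\omega_vg}.\tag{3}$$

If $v$ is the direction nearly annihilated by $P$, then $\lambda_v$ is comparable to the second smallest singular value.

**Averaging over the prior.** The factors in (2) and (3) can be small together. Time reversal and a Hessenberg reduction allow us to integrate them one at a time.

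**Lemma 3** (moments). *If $S\ge3$, then $\mathbb E\,\kappa(\theta^*)^{2\alpha p}\le C(1-p)^{-(S+5)}$ for $0<p<1$. If $S=2$, then $\mathbb E\min\{1,\kappa(\theta^*)\delta\}\le C\delta^{2\alpha}$ for $\delta>0$.*

**Constructing indistinguishable arms.** For the slow rates, we change the weakly visible entry and diagonalize again.

**Lemma 4** (hard pairs). *For each $n$ there are a set $\mathcal A\subset\Theta$, a smooth injection $\Psi$ with Jacobian at least $c$ in absolute value, and $\gamma>0$ with $\gamma\operatorname{vol}(\mathcal A)\ge cn^{-\alpha}$. Both $\mathcal A$ and $\Psi(\mathcal A)$ lie in a fixed compact subset of the interior of $\Theta$. For every $\theta\in\mathcal A$:*

*(i) on every history, each target differs by at least $\gamma$ in $d$ between $\theta$ and $\Psi(\theta)$;*

*(ii) under every policy with at most $n$ pulls, the laws of the history satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\Psi(\theta)})\le C$.*

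## 6 Conclusion

We have determined the exponent at which the posterior of a hidden restless arm concentrates on average. Hiding the states worsens this exponent exactly when there are two states or two reward values. The exact logarithmic factors, the growth of the constants with $S$, and Dirichlet priors with parameters below one remain open.

## References

K. Abraham, E. Gassiat, and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 2023.

C. Beltrán, P. Breiding, and N. Vannieuwenhoven. The average condition number of most tensor rank decomposition problems is infinite. *Foundations of Computational Mathematics*, 2023.

A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. In *FOCS*, 2019.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 1957.

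M. de Gunst and O. Shcherbakova. Asymptotic behavior of Bayes estimators for hidden Markov models with application to ion channels. *Mathematical Methods of Statistics*, 2008.

A. Edelman and N. R. Rao. Random matrix theory. *Acta Numerica*, 2005.

D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

M. Jafarnia-Jahromi, R. Jain, and A. Nayyar. Online learning for unknown partially observable MDPs. In *AISTATS*, 2022.

B. Jiang, B. Jiang, J. Li, T. Lin, X. Wang, and C. Zhou. Online restless bandits with unobserved states. In *ICML*, 2023.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

T. Petrie. Probabilistic functions of finite state Markov chains. *Annals of Mathematical Statistics*, 1969.

T. Pham, D. Le, A. Rinaldo, and N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

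S. Ross, J. Pineau, B. Chaib-draa, and P. Kreitmann. A Bayesian approach for learning and planning in partially observable Markov decision processes. *Journal of Machine Learning Research*, 2011.

V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra and its Applications*, 1983.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Zhang, S. Amin, J. Zhang, and P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

X. Zhou, Y. Xiong, N. Chen, and X. Gao. Regime switching bandits. In *NeurIPS*, 2021.

## A Table of Notations

| Notation | Description |
|---|---|
| $S,K,m$ | Number of states, number of reward values, and $S-1$ |
| $r_o,D_o$ | Column $o$ of $R$ and its diagonal matrix |
| $\mu,b_j$ | Stationary distribution and belief |
| $\Phi,\kappa$ | Law of a block and condition number |
| $\theta^\dagger$ | Time-reversed arm |
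| $a,a^\dagger,\lambda$ | $S$-th singular values of $F(\theta)$, $F(\theta^\dagger)$ and $P$ |
| $g$ | Smallest distance between two rows of $R$ |
| $Q,Z$ | Transition operator and reward columns modulo constants |

## B Proof of Theorem 1(a)

### B.1 Proof of Lemma 1

Let $\hat\Phi$ be the empirical distribution of the $n$ blocks. Each transition contracts total variation by a factor at most $1-\epsilon_1$. Hence the law of block $i$ is within $(1-\epsilon_1)^{i-1}$ of $\Phi(\theta)$, and indicators of events in blocks $i<j$ have covariance at most $(1-\epsilon_1)^{j-i}$ in absolute value. It follows that $\mathbb E_\theta\|\hat\Phi-\Phi(\theta)\|\le Cn^{-1/2}$ uniformly on $\Theta$.

Let $\hat\theta$ minimize $\|\Phi(\cdot)-\hat\Phi\|$ over $\Theta$. Then $\|\Phi(\hat\theta)-\Phi(\theta)\|\le2\|\hat\Phi-\Phi(\theta)\|$. Since $d$ is bounded,

$$\mathbb E_\theta\,d(\theta,\hat\theta)\le C\min\{1,\kappa(\theta)n^{-1/2}\}.$$

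Given the data, $\tilde\theta$ and $\theta^*$ have the same law. The triangle inequality gives $\mathbb E\,d(\theta^*,\tilde\theta)\le2\,\mathbb E\,d(\theta^*,\hat\theta)$. □

### B.2 Proof of Lemma 2

Put $\xi=\delta/(aa^\dagger\lambda)$. Let $\Gamma=\lambda$ for (2) and $\Gamma=\lambda_v\omega_v$ for (3). As $d$ is bounded, we may assume that $\xi/(\Gamma g)$ is below a small constant. Each of $a,a^\dagger,\lambda,\lambda_v,\omega_v,g$ is at most $C$. Primes denote quantities of $\theta'$.

**Step 1: a common basis.** Let $G=F(\theta^\dagger)^\top\operatorname{diag}(\mu)$. Its rows are $\mu D_oP^k$ for $0\le k<m$. Every entry of $G\mathbf 1$, $GPF$ and $GPD_oPF$ is the probability of an event in $2S-1$ consecutive rewards, so it changes by $O(\delta)$ from $\theta$ to $\theta'$.

Take a left inverse $G^+$ of norm $O(1/a^\dagger)$ and a right inverse $F^+$ of norm $1/a$. With $W=G^+G'$ and $U=F'F^+$,

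$$WP'U=P+O(\lambda\xi),\qquad WP'D_o'P'U=PD_oP+O(\lambda\xi),\qquad W\mathbf 1=\mathbf 1+O(\xi).$$

Thus $M=WP'U$ is invertible with $\|M^{-1}\|\le2/\lambda$, and so $W$ is invertible. Set

$$\bar P=WP'W^{-1},\qquad \bar D_o=WD_o'W^{-1},\qquad E_o=\bar D_o-D_o.$$

We have $\bar P\bar D_oM=PD_oM+O(\lambda\xi)$, hence $\bar P\bar D_o=PD_o+O(\xi)$. Summing over $o$, and then substituting back, gives

$$\bar P=P+O(\xi),\qquad \bar PE_o=O(\xi).\tag{4}$$

**Step 2: bounding $E=\max_o\|E_o\|$.** We show $E\le C\xi/\Gamma$. For (2), this follows from (4) and $\|\bar P^{-1}\|\le2/\lambda$.

For (3), put $\zeta=\xi/\lambda_v$, so that $\zeta/\omega_v$ is small. Let $Y$ be the hyperplane of rows $y$ with $yPv=0$. For such rows $y=yP(I-vv^\top)P^{-1}$. Hence $\|yP\|\ge\lambda_v\|y\|$ and $\|y\bar P\|\ge\lambda_v\|y\|/2$. Therefore $Y\bar P=\{x:xu=0\}$ for some unit column $u$, and (4) gives

$$\|xE_o\|\le C\zeta\|x\|,\qquad |xv|\le C\zeta\|x\|\qquad\text{whenever }xu=0.\tag{5}$$

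The second inequality implies $u=\pm v+O(\zeta)$, so $\omega_u\ge\omega_v/2$.

Fix $o$. The matrix $\operatorname{diag}(u)R$ has columns $D_{o'}u$ and is at distance $\omega_u$ from the matrices of rank at most two. One column is thus at distance at least $\omega_u/\sqrt K$ from $\operatorname{span}(u,D_ou)$. So there are an index $o'$ and a unit row $x$ with

$$xu=xD_ou=0,\qquad xD_{o'}u\ge c\,\omega_v.$$

Apply (5) to $x$, to $xD_o$, and to the part of $xD_{o'}$ orthogonal to $u$. This yields

$$\begin{aligned}x\bar D_o\bar D_{o'}&=xD_oD_{o'}+O(\zeta(1+E)),\\ x\bar D_{o'}\bar D_o&=xD_oD_{o'}+(xD_{o'}u)\,u^\top E_o+O(\zeta(1+E)).\end{aligned}$$

The left sides are equal because the $\bar D_o$ commute. Hence $\|u^\top E_o\|\le C\zeta(1+E)/\omega_v$. Together with (5), this gives $E\le C\zeta(1+E)/\omega_v$. Since $\zeta/\omega_v$ is small, $E\le C\xi/\Gamma$.

**Step 3: recovering the states.** Put $\eta=\xi/(\Gamma g)$. There is a unit $f\in\mathbb R^K$ for which the entries of $Rf$ are $cg$-separated, as a random direction and a union bound over pairs show. The matrix

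$$\sum_of_o\bar D_o=\operatorname{diag}(Rf)+O(\eta g)$$

has the columns $W_j$ as eigenvectors, with eigenvalues $(R'f)_j$. Its Gershgorin discs are disjoint. After relabeling $\theta'$, we therefore have $(R'f)_j=(Rf)_j+O(\eta g)$ for all $j$.

The eigenvector equation now gives $|W_{sj}|\le C\eta\|W_j\|$ for $s\ne j$. Thus $W=(I+O(\eta))\operatorname{diag}(W_{jj})$, and $W\mathbf 1=\mathbf 1+O(\xi)$ forces $W=I+O(\eta)$. Finally, $P'=W^{-1}\bar PW=P+O(\eta)$ and $D_o'=W^{-1}\bar D_oW=D_o+O(\eta)$. □

### B.3 Proof of Lemma 3

#### B.3.1 Coordinates and Time Reversal

Let $\mathcal X=\mathbb R^S/\operatorname{span}(\mathbf 1)$, which has dimension $m$. As inner product we use covariance under the uniform distribution, except when $S=3\le K$, where we use covariance under $\mu$. These inner products are uniformly equivalent on $\Theta^+$.

Let $Q$ be the operator induced by $P$ on $\mathcal X$, so $\det Q=\det P$. Let $Z$ have as columns the classes of $r_1$ and $r_2$ if $K\ge3$, and of $r_1$ alone if $K=2$. Write $z_1\ge z_2$ for its singular values and $e_1,e_2\in\mathcal X$ for its left singular vectors, with $e_1$ given a random sign. We use $z_2$ and $e_2$ only when $S,K\ge3$.

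For a fixed linear lift $Q\mapsto\hat Q$ to matrices annihilating $\mathbf 1$, we have $P=\mathbf 1\mu+(I-\mathbf 1\mu)\hat Q$. This is a polynomial in $(\mu,Q)$, hence Lipschitz on bounded sets. So if $\theta$ has a bounded density on $\Theta^+$, then $(\mu,Q,Z)$ has a bounded density with bounded support. Its law is therefore at most $C$ times the following **reference law**: $\mu$ is uniform among distributions with entries at least $\epsilon_1^2$, and given $\mu$, the operators $Q$ and $Z$ are independent standard Gaussian.

Time reversal is an involution, is Lipschitz on $\Theta^+$, commutes with relabeling, and permutes the coordinates of $\Phi$. Consequently, the bounds of Lemma 2 on $\kappa(\theta)$ may be evaluated at either $\theta$ or $\theta^\dagger$. Moreover, both $\theta^*$ and $(\theta^*)^\dagger$ have bounded densities on $\Theta^+$.

#### B.3.2 Lower Bounds on the Factors

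**The factor $a$.** Apply Gram–Schmidt to $e_1,Qe_1,\dots,Q^{m-1}e_1$, which are almost surely independent, to obtain $f_1,\dots,f_m$. In this basis $Q$ is an upper Hessenberg matrix $H=(h_{ij})$, with

$$\beta_jf_{j+1}=Qf_j-\sum_{i\le j}h_{ij}f_i,\qquad\beta_j=h_{j+1,j}>0.$$

On $\Theta^+$ these entries are bounded. By induction, $\beta_1\cdots\beta_{j-1}f_j$ is a combination of $e_1,\dots,Q^{j-1}e_1$ with bounded coefficients.

Choose a unit row $x$ with $\|xF\|=a$. Since the columns of $R$ sum to $\mathbf 1$, we have $|x\mathbf 1|\le Ca$. The row $x_0=x-(x\mathbf 1)\mu$ is a functional on $\mathcal X$, and $\|x_0Q^kZ\|\le Ca$ for $k<m$. Hence

$$|x_0f_j|\le\frac{Ca}{z_1\beta_1\cdots\beta_{j-1}},\qquad 1\le Ca+C\max_j|x_0f_j|.$$

This proves

$$a\ge cz_1\beta_1\cdots\beta_{m-1}.\tag{6}$$

If $S,K\ge3$, we also have $|x_0e_2|\le Ca/z_2$. Put $B=\beta_1\cdots\beta_{m-2}$. Expanding $e_2$ in the basis $(f_j)$ gives $|x_0f_m|\,|\langle e_2,f_m\rangle|\le Ca/(z_2B)$. With the preceding bounds for $j<m$, this gives

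$$a\ge cz_2B\,|\langle e_2,f_m\rangle|.\tag{7}$$

**The factors $\lambda$ and $\lambda_v$.** For $f\in\mathbb R^S$, the vector $P^{-1}f$ has $\mu$-mean $\mu f$ and class $Q^{-1}[f]$. Thus $\lambda\ge c\sigma_m(Q)$.

For $S\ge3$, let $v_0$ be a unit right singular vector of $Q$ for $\sigma_m(Q)$. Let $v$ be the normalization of $v_0-(\mu v_0)\mathbf 1$. The latter vector does not depend on the representative of $v_0$, and its norm lies between $c$ and $C$. Now $Q^{-1}[f]$ is a multiple of $v_0$ plus $O(\|f\|/\sigma_{m-1}(Q))$. So $P^{-1}f$ is a multiple of $v$ plus an error of the same order, and $\lambda_v\ge c\sigma_{m-1}(Q)$. Therefore

$$\lambda\ge c|\det Q|,\qquad\lambda\lambda_v\ge c|\det Q|.\tag{8}$$

**The factors $g$ and $\omega_v$.** The singular value decomposition of $Z$ gives

$$g\ge z_1\bar g,\qquad\bar g=\min_{s\ne s'}|e_1(s)-e_1(s')|.\tag{9}$$

If $S,K\ge3$, the matrix $L=[\mathbf 1,r_1,r_2]$ is $R$ times a fixed matrix. Reducing modulo constants shows that $\sigma_3(L)\ge cz_2$. Hence

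$$\omega_v\ge c\,\sigma_3(\operatorname{diag}(v)L)\ge cz_2\min_s|v_s|.\tag{10}$$

#### B.3.3 Integration

Write $q=(1-p)^{-1}$. In the three cases with $S\ge3$, expectations are under the reference law and use Lemmas 5 and 6. Under that law, given $\mu$, the vector $e_1$ is uniform and independent of the singular values of $Z$.

**Case $S=2$.** Here $Q$ is a scalar and $a,a^\dagger,g\ge c\|Z\|$. So (2) gives $\kappa\le C\|Z\|^{-3}Q^{-2}$, and $(Q,Z)$ has a bounded density with bounded support.

If $K=2$, integrating $\min\{1,\kappa\delta\}$ over $Z\in\mathbb R$ gives at most $C\delta^{1/3}|Q|^{-2/3}$, which is integrable in $Q$. If $K\ge3$, integrating over $Q$ gives at most $C\delta^{1/2}\|Z\|^{-3/2}$, which is locally integrable in $Z\in\mathbb R^2$.

**Case $S\ge3$, $K=2$.** Use (2) at $\theta$ if $a\le a^\dagger$, and at $\theta^\dagger$ otherwise. By (6), (8) and (9), $\kappa(\theta)\le C\max\{\Lambda(\theta),\Lambda(\theta^\dagger)\}$, where

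$$\Lambda^{-1}=z_1^3\,\bar g\,(\beta_1\cdots\beta_{m-1}\det H)^2.$$

Given $Z$, the last factor contributes at most $Cq^{m+1}$ to $\mathbb E\Lambda^{p/2}$. Since $z_1\sim\chi_m$ with $m\ge2$, both $\mathbb Ez_1^{-3p/2}$ and $\mathbb E\bar g^{-p/2}$ are bounded. Thus $\mathbb E\Lambda^{p/2}\le Cq^S$.

**Case $S\ge4$, $K\ge3$.** Use (3) in the same way, and bound $a^2$ by the product of (6) and (7). We obtain $\kappa(\theta)\le C\max\{\Lambda(\theta),\Lambda(\theta^\dagger)\}$ with

$$\Lambda^{-1}=\Big[\min_s|v_0(s)-\mu v_0|\Big]\Big[B^2\beta_{m-1}|\langle e_2,f_m\rangle|\,|\det H|\Big]\Big[(z_1z_2)^2\bar g\Big].$$

We integrate the $(-p)$-th powers of the brackets in order.

- Given $(Q,Z)$, the variable $\mu v_0$ is a linear function of $\mu$ whose gradient along the simplex has norm at least $c$. It has a bounded density, so the first bracket contributes $Cq$.
- Given $Z$, integrating the diagonal of $H$ contributes $Cq^m$. Each of $\beta_{m-2}^2$, $\beta_{m-1}$ and $\langle e_2,f_m\rangle$ contributes $Cq$, and the remaining $\beta_j^2$ contribute constants.
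- The product $z_1z_2$ is the area spanned by two Gaussian vectors, so it is a product of independent $\chi_m$ and $\chi_{m-1}$ variables. As $m\ge3$, it contributes at most $Cq$. So does $\bar g$.

Hence $\mathbb E\Lambda^p\le Cq^{m+6}=Cq^{S+5}$.

**Case $S=3$, $K\ge3$.** This case needs a finer bound than (10). Orient the plane $\mathcal X$, take $e_2$ to be $e_1$ rotated by a right angle, and now let $H$ be the matrix of $Q$ in the basis $(e_1,e_2)$. It is standard Gaussian and independent of $(\mu,Z,e_1)$. Under covariance with respect to $\mu$, the matrix $P^\dagger$ induces the adjoint of $Q$. So (6) gives

$$a\ge cz_1|h_{21}|,\qquad a^\dagger\ge cz_1|h_{12}|.$$

Consider the triangle with vertices $(r_1(s),r_2(s))$, and let $\ell_s$ be the length of the side opposite $s$. Column $s$ of $L^{-1}$ is, up to sign, the cross product of the other two rows of $L$ divided by $\det L$. Since $|\det L|\ge cz_1z_2$, this column has norm at most $C\ell_s/(z_1z_2)$. Therefore

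$$\frac1{\omega_v}\le\frac C{z_1z_2}\sum_s\frac{\ell_s}{|v_s|},\qquad g\ge\min_j\ell_j.$$

Let $\iota_s\in\mathcal X$ be the normalized indicator of state $s$, and let $\varphi_j$ be the angle from $\iota_j$ to $e_1$. Then $|v_s|\ge c|\langle v_0,\iota_s\rangle|$ and $\ell_s\le Cz_1$. The difference of the two coordinates other than $j$ is a functional on $\mathcal X$ with kernel spanned by $\iota_j$, so $\ell_j\ge cz_1|\sin\varphi_j|$. Now (3) and (8) give

$$\kappa\le\frac C{z_1^3z_2\,|h_{12}h_{21}\det H|}\sum_s\frac1{|\langle v_0,\iota_s\rangle|}\Big(1+\sum_{j\ne s}\frac1{|\sin\varphi_j|}\Big).\tag{11}$$

Fix $H$ and $j\ne s$. The angle from $\iota_s$ to $v_0$ is $\vartheta(\mu)+\varphi_j+\psi(H)$, where $\psi(H)$ is the angle from $e_1$ to $v_0$ and

$$\cos\vartheta=\langle\iota_s,\iota_j\rangle=-\sqrt{\frac{\mu_s\mu_j}{(1-\mu_s)(1-\mu_j)}}.$$

The derivative of this expression in $\mu_s$, at fixed $\mu_j$, is bounded away from zero. So $\cos\vartheta$ has a bounded density, and since cosine is Lipschitz, so does $\vartheta$. The angle $\varphi_j$ is uniform and independent of $\mu$. Integrating first over $\vartheta$ and then over $\varphi_j$ shows that the $p$-th moment of the sum in (11) is at most $Cq^2$.

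The factor involving $H$ contributes $Cq^4$. The singular values of $Z$ are independent of the variables just integrated and have density proportional to $(z_1^2-z_2^2)e^{-(z_1^2+z_2^2)/2}$ on $z_1>z_2>0$. Hence

$$\mathbb E(z_1^3z_2)^{-p}\le Cq\int_0^\infty z^{3-4p}e^{-z^2/2}\,dz\le Cq^2.$$

The total is $Cq^8=Cq^{S+5}$. In all three cases, Section B.3.1 transfers the bound to the prior. □

### B.4 The Total Error

For $S=2$, combine Lemmas 1 and 3 with $\delta=n^{-1/2}$. For $S\ge3$, use $\min\{1,x\}\le x^{2\alpha p}$ with $p=1-1/\log n$ to obtain

$$\mathbb E\,d(\theta^*,\tilde\theta)\le Cn^{-\alpha p}(1-p)^{-(S+5)}\le Cn^{-\alpha}(\log n)^{S+5}.$$

The targets $P$ and $\mu$ are Lipschitz functions of $\theta$ that commute with relabeling. For the belief, relabel $\tilde\theta$ and its initial distribution so that $\tilde\theta$ is closest to $\theta^*$. Its recursion (1) is then that of $\theta^*$ with a perturbation $O(d(\theta^*,\tilde\theta))$. Proposition 1 bounds the belief error by $C(d(\theta^*,\tilde\theta)+\rho^t)$, and $t\ge n$. □

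## C Proof of Theorem 1(b)

### C.1 Reduction to Lemma 4

Let $\mathcal E(\theta)$ be the expected error of an estimator under $\theta$. By Lemma 4, the triangle inequality and Lemma 7,

$$\mathcal E(\theta)+\mathcal E(\Psi(\theta))\ge\gamma\int\min(d\mathbb P_\theta,d\mathbb P_{\Psi(\theta)})\ge c\gamma\qquad(\theta\in\mathcal A).$$

Integrate over $\mathcal A$ and change variables in the second term. The prior density and the Jacobian are bounded below, so $\mathbb E\,\mathcal E(\theta^*)\ge c\gamma\operatorname{vol}(\mathcal A)\ge cn^{-\alpha}$.

It remains to prove Lemma 4. The other arms and the agent's randomization form a seed independent of this arm. Let $p_j,p_j'$ be the conditional reward distributions at time $j$ under $\theta,\theta'$. Conditioning on the seed, the chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\epsilon_2^{-1}\,\mathbb E_\theta\sum_{j:\text{ arm pulled}}\|p_j-p_j'\|^2.\tag{12}$$

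The term $j=1$ is bounded, so we consider only $j\ge2$.

### C.2 The Pairing When $\min(S,K)=2$

Let $J=\mathbf 1\mathbf 1^\top/S$, $w=(1,-1,0,\dots,0)^\top/\sqrt2$ and $\Pi_0=ww^\top$. Take the base point $\theta_0=(P_0,R_0)$ with

$$P_0=J+\eta(I-J-\Pi_0)$$

for a small $\eta>0$. If $S=2$, let $R_0$ have uniform rows. Otherwise, let $R_0$ be an interior matrix with distinct rows.

Near $\theta_0$, the matrix $P$ has a simple real eigenvalue $\lambda_0$ near zero. This eigenvalue and its spectral projector $\Pi$ are smooth in $P$, and

$$P\Pi=\Pi P=\lambda_0\Pi,\qquad\Pi\mathbf 1=0,\qquad\mu\Pi=0.$$

If $S=2$, put $A=\operatorname{diag}(1,0)$ and $\Delta_o=R(o\mid1)-R(o\mid2)$. If $S\ge3$, so that $K=2$, put $A=D_1$ and $(\Delta_1,\Delta_2)=(1,-1)$. In both cases $A$ has distinct diagonal entries, each $D_o-\Delta_oA$ is a multiple of $I$, and $\sum_o\Delta_o=0$.

For small $\tau$, let $V$ be the eigenvector matrix of $A+\tau\Pi$ that is close to $I$ and satisfies $V\mathbf 1=\mathbf 1$. Define $\theta'=\Psi(\theta)$ by

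$$P'=V^{-1}PV,\qquad D_o'=V^{-1}(D_o+\tau\Delta_o\Pi)V.\tag{13}$$

The $D_o'$ are diagonal and sum to $I$, and $P'\mathbf 1=\mathbf 1$. At $\theta_0$ the matrix $V$ does not depend on $\eta$. We first fix a small $\tau>0$, then a small $\eta$, and then a small neighborhood $\mathcal U$ of $\theta_0$. This keeps $\theta$ and $\theta'$ in a compact subset of the interior of $\Theta$.

The map $\Psi$ is a local diffeomorphism. For $S=2$ it does not involve $\eta$, is smooth in $\tau$, and is the identity at $\tau=0$. For $S\ge3$ it is inverted by the same construction with $-\tau$, because $D_1'-\tau V^{-1}\Pi V=V^{-1}D_1V$.

**Separation.** At $\theta_0$, the matrix $A+\tau\Pi_0$ is symmetric. Its first two unit eigenvectors are the first two coordinate vectors rotated by a small angle $\phi\ne0$. The columns of $V$ are the projections of $\mathbf 1$ onto the eigenvectors. Thus $\nu=\mathbf 1^\top V/S$ has first entry $(1+\sin2\phi)/S$ and is not uniform. Let $3\gamma$ be its $\ell_1$ distance from the uniform distribution.

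As $\eta\to0$, we have $P_0\to J$ and $P_0'\to\mathbf 1\nu$. For small $\eta$ and $\mathcal U$, every row of $P$ is therefore within $\gamma$ of uniform, and every row of $P'$ is within $\gamma$ of $\nu$. Stationary distributions and beliefs after time one are convex combinations of these rows. Since relabeling preserves the uniform distribution, (i) holds with this constant $\gamma$.

**The rate $n^{-1/4}$.** Let $b_j,b_j'$ be the beliefs under $\theta,\theta'$ along the same history, and put $y_j=b_j'V^{-1}$. For small $\tau$ and $j\ge2$, this is a distribution with entries at least $\epsilon_1/2$. By (13), after reward $o$,

$$y_{j+1}\propto y_j(D_o+\tau\Delta_o\Pi)P=y_jD_oP+\tau\Delta_o\lambda_0\,y_j\Pi.\tag{14}$$

Without a pull, $y_{j+1}=y_jP$. Since $V\mathbf 1=\mathbf 1$ and $\Pi\mathbf 1=0$,

$$p_j(o)-p_j'(o)=(b_j-y_j)r_o.\tag{15}$$

Each $y_j$ with $j\ge2$ is a bounded row times $P$, so $y_j\Pi=O(|\lambda_0|)$. The perturbation in (14) is thus $O(\lambda_0^2)$, and Proposition 1 gives $\|b_j-y_j\|\le C(\rho^j+\lambda_0^2)$. By (12) and (15), the divergence is at most $C(1+n\lambda_0^4)$.

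Take $\mathcal A=\{\theta\in\mathcal U:|\lambda_0|\le n^{-1/4}\}$. At $\theta_0$, the eigenvalue $\lambda_0$ vanishes and has derivative one in the direction $\Pi_0$. Hence $\operatorname{vol}(\mathcal A)\ge cn^{-1/4}$.

**The rate $n^{-1/6}$.** Let $S=K=2$ and $\Delta=|\Delta_1|$. By (13), $D_o'=R(o\mid2)I+O(\Delta)$, so $b_{j+1}'\propto b_j'P'+O(\Delta)$. Comparing with the constant sequence $\mu'=\mu V$ by Proposition 1 gives $\|b_j'-\mu'\|\le C(\rho^j+\Delta)$. Hence

$$y_j\Pi=(b_j'-\mu')V^{-1}\Pi=O(\rho^j+\Delta).$$

The perturbation in (14) is now $O(\rho^j+\Delta^2)$, so $\|b_j-y_j\|\le C(j\rho^j+\Delta^2)$. The entries of $b_j-y_j$ sum to zero, and those of $r_o$ differ by $\Delta$. So (15) is $O(j\rho^j+\Delta^3)$, and the divergence is at most $C(1+n\Delta^6)$. Take $\mathcal A=\{\theta\in\mathcal U:\Delta\le n^{-1/6}\}$, which has volume at least $cn^{-1/6}$.

### C.3 The Pairing When $\min(S,K)\ge3$

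Choose an interior base point with $P_0=\mathbf 1\nu$, where $\nu$ has distinct entries, and let $\mathcal A$ be a small fixed neighborhood of it. With $w$ as above and $\delta=cn^{-1/2}$, define $\Psi(P,R)=(P+\delta\mathbf 1w^\top,R)$.

We have $b_2-b_2'=O(\delta)$, so Proposition 1 gives $\|b_j-b_j'\|\le C\delta$ for all $j$. Then (12) proves (ii).

Write $b_{t+1}=xP$ and $b_{t+1}'=x'P'$, where $x,x'$ are the conditional laws of the state at time $t$ given the history through $t$. These satisfy $\|x-x'\|\le C\delta$, and

$$b_{t+1}'-b_{t+1}=\delta w^\top+(x'-x)(P-P_0).$$

This has norm at least $\delta/2$ when $\mathcal A$ is small. Letting $t\to\infty$ with no pulls gives the same bound for $\mu'-\mu$, and the bound for $P'-P$ is immediate. Any nontrivial relabeling gives distance at least $c$, because the entries of $\nu$ are distinct. So (i) holds with $\gamma=cn^{-1/2}$. This completes the proofs of Lemma 4 and Theorem 1. □

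## D Technical Results

These facts are standard.

**Proposition 1** (filter perturbation). *Fix $\theta\in\Theta$ and matrices $M_j\in\{P,D_1P,\dots,D_KP\}$. For $j\ge2$, let $x_j,y_j$ be distributions with entries at least $\epsilon_1/2$, such that $x_{j+1}\propto x_jM_j$ and $y_{j+1}\propto y_jM_j+\xi_j$. With $\rho=(1-\epsilon_1)/(1+\epsilon_1)$,*

$$\|x_j-y_j\|\le C\Big(\rho^{j-2}\|x_2-y_2\|+\sum_{i=2}^{j-1}\rho^{j-1-i}\|\xi_i\|\Big).$$

*Proof.* On these distributions, the Hilbert metric $\log\max_{s,s'}\frac{x(s)y(s')}{x(s')y(s)}$ is equivalent to the Euclidean distance. Positive diagonal matrices preserve it, and a matrix with entries in $[\epsilon_1,1]$ contracts it by a factor at most $\rho$ (Birkhoff, 1957). Since $y_jM_j\mathbf 1\ge\epsilon_2$, the vector $y_{j+1}$ is within $C\|\xi_j\|$ of the normalization of $y_jM_j$. Iterate. □

**Lemma 5** (Gaussian Hessenberg form; see Edelman & Rao, 2005). *Let $Q$ be standard Gaussian and $e_1$ a fixed unit vector, and construct $H$ and $(f_j)$ as in Section B.3.2. The entries $h_{ij}\sim N(0,1)$ for $i\le j$ and $\beta_j\sim\chi_{m-j}$ are independent. The frame $(f_2,\dots,f_m)$ is uniform in $e_1^\perp$ and independent of $H$.*

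*Proof.* The vector $f_j$ is determined by $Qf_1,\dots,Qf_{j-1}$ and is orthogonal to $f_1,\dots,f_{j-1}$. So $Qf_j$ is conditionally standard Gaussian. Its coordinates along $f_1,\dots,f_j$, and the length and direction of the remainder, are independent with the stated laws. □

**Lemma 6** (negative moments). *Let $0<p<1$ and $q=(1-p)^{-1}$.*

*(i) If $X$ has density at most $C$ on $[-1/2,1/2]$, then $\mathbb E|X|^{-p}\le C'q$. This covers a coordinate of a uniform unit vector in any fixed dimension at least two.*

*(ii) For fixed $k$ and $0<r<k$, $\mathbb E\chi_k^{-r}\le C/(k-r)$.*

*(iii) If an $m\times m$ matrix $H$ has independent standard Gaussian diagonal entries and fixed off-diagonal entries, then $\mathbb E|\det H|^{-p}\le Cq^m$.*

*Proof.* Parts (i) and (ii) follow by integrating near zero. For (iii), the leading principal minors satisfy $\det H_j=h_{jj}\det H_{j-1}+c_j$, where $c_j$ does not involve $h_{jj}$. Apply (i) to $h_{jj}+c_j/\det H_{j-1}$ and use induction on $j$. □

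**Lemma 7** (Bretagnolle–Huber; Tsybakov, 2009, Lemma 2.6). *Any two probability measures satisfy $\int\min(d\mathbb P,d\mathbb P')\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$.*
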